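# Sharp Approximation Thresholds for Resilient Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering algorithm is *resilient* if a small multiplicative change in all distances makes it reassign few points. We determine which approximation ratios resilient algorithms can achieve in general metrics. With $\beta k$ centers, the threshold is $2$ for $k$-center, for every $\beta\ge1$. It is $1+2e^{-\beta}$ for $k$-median with specified candidate centers, for every $\beta>1$. Above the threshold, almost all assignments can survive perturbations of size $1/\mathrm{polylog}(n)$. Below it, every algorithm reassigns a constant fraction of the points under some perturbation of size $n^{-\Omega(1)}$. The lower bounds use no complexity assumption and allow unlimited running time.

## 1. Introduction

The distances given to a clustering algorithm are rarely exact. They come from noisy measurements, or from embeddings that are periodically recomputed. A small relative error barely affects the cost of any clustering, but it can change which clustering is returned.

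Ahmadian et al. (2024) formalized this concern. Two inputs are *$\xi$-close* if all distances agree up to relative error $\xi$. A *resilient* algorithm, run on both with shared randomness, gives most points the same center. Ahmadian et al. designed bi-criteria algorithms in this model. Bateni et al. (2026) studied resilient coresets in constant dimension. They also showed that an $\alpha$-approximation with $\beta k$ centers, which we call an *$(\alpha,\beta)$-algorithm*, must reassign an $\Omega_{\alpha,\beta}(\xi)$ fraction of the points.

That lower bound has the same form for all constants $\alpha,\beta$, and it is compatible with a highly resilient approximation scheme. It leaves a basic question open: which pairs $(\alpha,\beta)$ can a resilient algorithm achieve?

**Our Contributions.** We show that the answer is given by a sharp threshold.

**Theorem 1.1.** *For $k$-center, let $\beta\ge1$ and $\alpha^*=2$. For $k$-median, let $\beta>1$ and $\alpha^*=1+2e^{-\beta}$.*

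1. *If $\alpha>\alpha^*$, then for every $\eta>0$ some $(\alpha,\beta)$-algorithm reassigns at most an $\eta$ fraction of the points in expectation, whenever $n$ is large and $\xi\le\log^{-3}n$.*
2. *If $\alpha<\alpha^*$, there are $\eta,c>0$ such that, for infinitely many $n$, every $(\alpha,\beta)$-algorithm reassigns at least an $\eta$ fraction in expectation on some pair of $n^{-c}$-close inputs.*

Part 2 raises the lower bound on the reassigned fraction per unit of perturbation from a constant to a polynomial. The theorem also quantifies the need for bi-criteria solutions: the threshold number of centers for a resilient $(1+\varepsilon)$-approximation to $k$-median is $k\ln(2/\varepsilon)$, for small $\varepsilon$. The thresholds coincide with the classical computational hardness bounds (Hsu & Nemhauser, 1979; Jain et al., 2002), although computation here is free.

The lower bound also covers $\beta=1$ and $k$-means, and, with a smaller constant, high-dimensional Euclidean space. We do not prove matching upper bounds for $k$-means, or for $k$-median at $\beta=1$.

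**Overview and intuition.** In our hard instances, every good clustering decodes to a short list of words of a locally testable code. A Gaussian vector determines the distances and selects which codewords are cheap. Each codeword is cheap for an exponentially small set of vectors, so very little noise replaces the whole list. On the other hand, two good clusterings that agree on most points must share a codeword.

For the $k$-median algorithm, a regularized relaxation gives a fractional solution that is stable on average over clients. This alone is not enough, since one unstable facility may influence the rounding everywhere. We therefore let facilities interact only through a random sample of clients. This yields a bounded-degree graph, on which we round in constantly many steps. For $k$-center, we prove that random greedy selection with a smoothed distance threshold is stable.

**Related work.**

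*Sensitivity and Lipschitz continuity.* Kumabe & Yoshida (2023) introduced Lipschitz graph algorithms, and Liu et al. (2024) obtained such algorithms by regularizing relaxations. Sensitivity lower bounds have been derived from PCPs (Fleming & Yoshida, 2024; Fleming et al., 2026) and from locally testable codes (Yoshida & Zhang, 2026). These are the closest precedents for our lower bound. They add or delete a constraint, which in a clustering instance changes a distance by a constant factor, so they do not address vanishing $\xi$. Using separated solutions to rule out stable algorithms is also the theme of the overlap gap property (Gamarnik, 2021).

*Approximation algorithms.* A preprint of OpenAI (2026), building on the iterative rounding of Byrka et al. (2026), gives a $(1+2/e+\varepsilon)$-approximation for $k$-median. Hajiaghayi et al. (2026) simplify its rounding and reprove its key inequality. Our erasure rule and potential come from these papers, which do not consider resilience. Our $k$-median algorithm relies on that inequality (Theorem A.1). Our other results do not.

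*Perturbation resilience.* The notion of Bilu & Linial (2012) is a promise about the input. Our algorithms assume no such promise.

**Outline of the paper.** Section 2 fixes notation. Section 3 gives the $k$-median algorithm and Section 4 the lower bounds, with deferred proofs in Appendices A and B. Appendix C gives the $k$-center algorithm. Theorem 1.1 follows from Theorems 3.1, 4.1 and C.1.

## 2. Preliminaries

An instance consists of clients $J$, facilities $F$, an integer $k\le|F|$, and a metric $d$ on $J\cup F$, where zero distances are allowed. Let $n=|J\cup F|$. A clustering is a map $\sigma:J\to F$, and its centers are $\sigma(J)$. Its $k$-median, $k$-means and $k$-center costs are the sum, the sum of squares and the maximum of the numbers $d(j,\sigma(j))$. For $k$-center we take $J=F$. The optimum with $k$ centers is $\mathrm{OPT}$.

An algorithm is any measurable function of the instance and a random seed. An *$(\alpha,\beta)$-algorithm* always uses at most $\beta k$ centers and has expected cost at most $\alpha\,\mathrm{OPT}$.

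**Definition 2.1** (close instances). Metrics $d,d'$ on the same points are *$\xi$-close* if $e^{-\xi}d\le d'\le e^{\xi}d$.

**Definition 2.2** (resilient algorithm). An algorithm is *$\gamma$-resilient* if its outputs $\sigma,\sigma'$ on $\xi$-close instances, with the same seed, satisfy
$$\mathbb E\,|\{j:\sigma(j)\ne\sigma'(j)\}|\le\gamma(\xi)|J|.$$

These agree with the definitions of Bateni et al. up to factors of two. Throughout, $\xi\le1/4$ and primes refer to the second run. We use two standard facts.

- A quantity that is monotone and homogeneous of degree one in $d$ changes by a factor of at most $e^{\xi}$.
- By *correlated sampling* (Kleinberg & Tardos, 2002), a shared seed lets us sample from any distribution on a finite set so that the samples from $\mu$ and $\mu'$ differ with probability at most $\|\mu-\mu'\|_1$.

Small $k$ is handled by the exponential mechanism (McSherry & Talwar, 2007).

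**Lemma 2.3.** *For $0<\varepsilon<1$, $k$-median has a $(1+O(\varepsilon),1)$-algorithm with $\gamma(\xi)=O_\varepsilon(\xi k\log n)$. It reassigns no client if $\mathrm{OPT}=0$.*

*Proof.* Given $a_1,\dots,a_m\ge0$, select the first zero if there is one. Otherwise select $i$ with probability proportional to $a_i^{-L}$, where $L=1+\varepsilon^{-1}\ln(m/\varepsilon)$. Each $a_i>e^\varepsilon\min a$ contributes at most $(\varepsilon/m)\min a$ to the expectation, which is therefore at most $(e^\varepsilon+\varepsilon)\min a$. Under correlated sampling, the selection changes with probability $O(L\xi)$. Apply this first to the costs of all $k$-subsets of $F$, and then to each client's distances to the selected set. ∎

## 3. Resilient $k$-median Construction

Fix $\beta>1$ and a small $\varepsilon>0$ with $1/\varepsilon$ an integer and $2\sqrt\varepsilon<\beta-1$. Constants in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$ and $\beta$. If $\mathrm{OPT}=0$, or if $k$ is below a large constant $k_0(\varepsilon,\beta)$, we use Lemma 2.3. Otherwise we run the five steps below.

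For $v,y\in[0,1]$, define
$$A(v)=3-\frac{2(1-e^{-v})}{v},\qquad P(v)=\tfrac12A'(v),\qquad a(v,y)=A(v)+2P(v)(y-v).$$
Primes on $A$ denote derivatives. The function $A$ is smooth, increasing and concave, with $A(0)=1$ and $A(1)=1+2/e$. Moreover $0<P\le1/2$ and $1\le a\le3$.

**Step 1: Caps.** Let $\lambda=\mathrm{OPT}/k$. For each facility $i$, let $m_i$ solve $\sum_j(m_i-d(i,j))_+=\lambda$. This is the radius of Mettu & Plaxton (2003). Put
$$w_j=\max\Big\{\frac{\mathrm{OPT}}{|J|},\ \min_i\max\{m_i,d(i,j)\}\Big\},\qquad B_j=\frac{w_j}{\varepsilon},\qquad \mu_j=\frac{w_j}{w(J)}.$$
Each $w_j$ is monotone and homogeneous in $d$. The *capped cost* of a partial assignment $\sigma$ charges $\min\{d(j,\sigma(j)),B_j\}$ to an assigned client $j$, and $B_j$ to an unassigned one.

**Step 2: Regularized relaxation.** Let $c_{ji}=\min\{d(j,i),B_j\}+\varepsilon w_j$ and $\theta=\varepsilon/\ln n$. Let $x$ minimize $\sum_{j,i}c_{ji}x_{ji}^{1+\theta}$ subject to
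$$x\ge0,\qquad \sum_ix_{ji}=1\ \ (j\in J),\qquad \sum_i\max_jx_{ji}\le k.$$

**Step 3: Sparsification.** Set $\Delta=\varepsilon^{-4}$, $M=2\Delta^2\varepsilon^{-3}k$ and $H=2\Delta^3\varepsilon^{-4}$.

Take a unit-intensity Poisson process on $F\times[0,1]\times[0,\Delta]$. A point $(i,u,t)$ is a *copy* of facility $i$ arriving at time $t$. It is *eligible* for client $j$ if $u\le x_{ji}$. Let $S_j$ consist of the earliest $\Delta$ copies eligible for $j$, or all of them if there are fewer. *Mark* each copy independently with probability $\varepsilon/\Delta$.

Draw $M$ independent clients from $\mu$ by correlated sampling, and let $W$ be the union of their sets $S_j$. Two distinct copies are *neighbors* if some sampled set contains both. A copy is *heavy* if it lies in more than $H$ of the $M$ sampled sets. Open all heavy or marked copies in $W$, and call the other copies in $W$ *active*. A copy that is not heavy has at most $H\Delta$ neighbors.

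**Step 4: Local rounding.** Draw $U$ uniformly from $[0,1]$, and let $\lceil s\rceil_*$ round $s$ up to the set $\{e^{\varepsilon(m+U)}:m\in\mathbb Z\}$. For distinct clients or copies $p,q$, put
$$\ell(p,q)=\big\lceil d(p,q)+\varepsilon\,\mathrm{OPT}/|J|\big\rceil_*,\qquad \ell(p,p)=0.$$

Each active copy $i$ has a mass $z_i$, initially $1/\Delta$. It also has a private *dummy* $i^\circ$ of constant mass $1/\varepsilon$. Let $\ell(i,i^\circ)$ be the minimum of $\lceil\max_jB_j\rceil_*$ and the lengths $\ell(i,o)$ over neighbors $o$ opened in Step 3. The *sources* of $i$ are $i$, its active neighbors, and $i^\circ$.

For a sufficiently small constant $\tau=\tau(\varepsilon)$, run $T=\lceil2\tau^{-1}\ln(1/\varepsilon)\rceil$ rounds. In round $s=0,\dots,T-1$, let $v=e^{-s\tau}$ and $P=P(v)$. For each source $h$ of an active copy $i$, set
$$q_{hi}=\min\Big\{1,\frac{(1-\ell(i,h)/r_i)_+}{P}\Big\},\tag{1}$$
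where $r_i>0$ is the least number for which $\sum_hz_hq_{hi}=1$. It exists because the sum grows continuously from $z_i<1$ to at least $1/\varepsilon$. Set $q_{hi}=0$ for all other $h$.

Every active copy or dummy $h$ now *fires* independently with probability $\tau z_h$. Copies that fire are opened, and are still called active. Every active copy updates
$$z_i\leftarrow z_i\prod_{h\text{ fired}}(1-q_{hi}).$$

At the end, the *candidates* of a client $j$ are the open copies that lie in $S_j$ or neighbor an active member of $S_j$. Assign $j$ to the facility of its $\ell$-nearest candidate, if it has one. Break ties by a fixed order.

**Step 5: Augmentation and repair.** Run a second, independent Poisson process as in Step 3, for time $s_0=\beta-1-2\sqrt\varepsilon$. Every client with an eligible copy in it switches to the earliest one. Then repair the assignment by Lemma 3.2. If more than $\beta k$ centers are in use, return an optimal clustering instead.

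The seed contains both Poisson processes, the marks and uniform firing coins of every copy and dummy, the offset $U$, and the randomness for correlated sampling.

**Theorem 3.1.** *This is a $(1+2e^{-\beta}+O(\sqrt\varepsilon),\ \beta)$-algorithm for $k$-median, and it is $\gamma$-resilient for*
$$\gamma(\xi)=O(\sqrt\varepsilon)+O_\varepsilon\big(\sqrt{\xi\log n}\big).$$

### 3.1. Analysis

Put $\zeta=\xi\ln n$. Lemmas 3.2, 3.3 and 3.5 are proved in Appendix A.

**Lemma 3.2.** *We have $w(J)\le4\,\mathrm{OPT}$. A partial assignment of capped cost $C$ can be turned into a clustering of cost at most $(1+3\varepsilon)C$. This adds at most $2\varepsilon kC/\mathrm{OPT}$ centers and changes the assignment of at most $\varepsilon|J|C/\mathrm{OPT}$ clients.*

**Lemma 3.3.** *We have $\sum_{j,i}c_{ji}x_{ji}\le(1+O(\varepsilon))\mathrm{OPT}$ and $\sum_j\mu_j\|x_j-x'_j\|_1=O_\varepsilon(\zeta)$.*

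**Approximation guarantee.** Call a client $j$ *good* if $S_j\subseteq W$ and, for all distinct $i,t\in S_j$, either $t$ neighbors $i$ or $i$ has a marked neighbor $o$ with $d(i,o)\le d(i,t)$.

**Lemma 3.4.** *The expected $\mu$-measure of the clients that are not good is at most $\varepsilon^2$.*

*Proof.* Draw $M+1$ clients and form the neighbor graph of all their sets. For each copy $i$ in this graph, list its neighbors by distance from $i$, stopping after the first marked one. The list has expected length at most $\Delta/\varepsilon$. For each $t$ on the list, and for $t=i$, select one draw whose set contains both $i$ and $t$.

An unselected draw is good with respect to the other $M$, since deleting it removes no copy and no listed edge. The graph has at most $\Delta k$ copies in expectation. By exchangeability, the last draw fails to be good with probability at most $\Delta k(1+\Delta/\varepsilon)/(M+1)\le\varepsilon^2$. ∎

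The next lemma is the drift bound of OpenAI (2026) and Hajiaghayi et al. (2026). We state it without a metric, since our coefficients live on a sparse graph. For a vector $u$ and distances $d_i$, write
$$y=\sum_iu_i,\qquad V=\sum_iu_id_i,\qquad \Phi_v(u,b)=a(v,y)V+(1-y)b.$$

**Lemma 3.5.** *Let $v\in(0,1]$ and $P=P(v)$. Let $h$ range over a finite set containing $S$, with $z_h\ge0$ and $0\le b_h\le b$. For $i\in S$, let $d_i,r_i>0$, $0\le u_i\le z_i$ and $q_{hi}\in[0,1]$, with $\sum_hz_hq_{hi}=1$ and $y\le1$. Suppose that, for $i,t\in S$,*

- *(a) $b_t\le d_t$;*
- *(b) $b_h\le d_i+r_i(1-Pq_{hi})$ whenever $q_{hi}>0$;*
- *(c) $r_i(1-Pq_{ti})\le d_i+d_t$ whenever $q_{ti}<1$.*

*Let $\Phi^h$ be the minimum of $\Phi_v(\tilde u,b_h)$ over vectors $\tilde u$ obtained from $(u_i(1-q_{hi}))_{i\in S}$ by zeroing some entries. Then*
$$\sum_hz_h\big(\Phi^h-\Phi_v(u,b)\big)\le vA''(v)(y-v)V.$$

**Lemma 3.6.** *The expected capped cost after Step 4 is at most $(1+2/e+O(\varepsilon))\mathrm{OPT}$.*

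*Proof.* Clients that are not good contribute at most $\varepsilon^2w(J)/\varepsilon=O(\varepsilon)\mathrm{OPT}$. Condition on Step 3 and on $U$, and fix a good client $j$.

For $i\in S_j$, let $d_i=e^{2\varepsilon}\ell(j,i)$. Let $S$ consist of the active $i\in S_j$ with $d_i\le B_j$, and start with $u_i=1/\Delta$ on $S$. At all times, let $b$ be the minimum of

- the cap $B_j$,
- the numbers $d_i$ for open $i\in S_j$, and
- the numbers $d_i+\ell(i,h)$ for active $i\in S_j$ and open neighbors $h$ of $i$.

Initially $b\le\min\{d_i,B_j\}$ for every $i\in S_j\setminus S$. Also $\min\{d_i,B_j\}\le e^{3\varepsilon}c_{ji}$ for all $i\in S_j$. The initial potential is therefore at most
$$\frac{e^{3\varepsilon}A(1)}{\Delta}\sum_{i\in S_j}c_{ji}+\Big(1-\frac{|S_j|}{\Delta}\Big)B_j.\tag{2}$$

Consider one round. Let $h$ range over the sources of the active members of $S_j$, and let $b_h$ be the new value of $b$ if only $h$ fires among them. We check the hypotheses of Lemma 3.5.

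Condition (a) is immediate. For (b), equation (1) gives $\ell(i,h)\le r_i(1-Pq_{hi})$ when $q_{hi}>0$. Also $b_h\le d_i+\ell(i,h)$, and for $h=i^\circ$ this holds even before the round.

For (c), note that $q_{ii}=1$ and $e^\varepsilon\ell(i,t)\le d_i+d_t$. If $t$ neighbors $i$ and $q_{ti}<1$, then (1) gives $r_i(1-Pq_{ti})\le\ell(i,t)$. If $t\ne i$ is not a neighbor, goodness gives $\ell(i,i^\circ)\le\ell(i,t)$. The dummy has mass $1/\varepsilon$, so $q_{i^\circ i}\le\varepsilon$, and
$$r_i\le\ell(i,i^\circ)/(1-\varepsilon/2)\le e^\varepsilon\ell(i,t).$$

If exactly one of these sources fires, update $u$ as in the definition of $\Phi^h$. If several fire, set $u=0$. This maintains $u_i\le z_i$ and $0\le\Phi\le3B_j$.

There are $O_\varepsilon(1)$ sources. Thus $h$ fires alone with probability $\tau z_h+O_\varepsilon(\tau^2)$, and several fire with probability $O_\varepsilon(\tau^2)$. Replacing $v$ by $ve^{-\tau}$ changes the potential by
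$$-\tau vA''(v)(y-v)V+O(\tau^2)B_j,$$
and $(y,V)$ changes in the round only with probability $O_\varepsilon(\tau)$. By Lemma 3.5, the expected potential grows by at most $O_\varepsilon(\tau^2)B_j$ per round. For small $\tau$, the total growth is at most $\varepsilon^2B_j$.

In each round the conditional mean of $z_i$ is multiplied by $\prod_h(1-\tau z_hq_{hi})\le e^{-\tau}$. So after $s$ rounds
$$\mathbb E z_i\le e^{-s\tau}/\Delta.\tag{3}$$
At the end, $\mathbb Ey\le\varepsilon^2$ and $b\le\Phi+yB_j$. Hence $\mathbb Eb$ is at most (2) plus $2\varepsilon w_j$. If $b<B_j$, some candidate is within distance $b$ of $j$. In every case the capped cost of $j$ is at most $e^\varepsilon(b+\varepsilon w_j)$.

Finally, eligible copies arrive at rate one, with independent locations of law $x_j$. The mean of (2) is thus at most $e^{3\varepsilon}A(1)\sum_ic_{ji}x_{ji}+\Delta^{-1/2}B_j$. Sum over $j$ and apply Lemmas 3.2 and 3.3. ∎

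In Step 5, each client switches with probability $1-e^{-s_0}$, independently of Step 4, to a facility of law $x_j$. The expected capped cost becomes at most
$$\big(1-e^{-s_0}+e^{-s_0}(1+2/e)+O(\varepsilon)\big)\mathrm{OPT}=\big(1+2e^{-\beta}+O(\sqrt\varepsilon)\big)\mathrm{OPT}.\tag{4}$$

**Lemma 3.7.** *The budget $\beta k$ is exceeded with probability $O(\sqrt\varepsilon)$.*

*Proof.* There are at most $M\Delta/H=\varepsilon k$ heavy copies. The numbers of copies in $W$, of marked copies in $W$, and of copies used by the augmentation are dominated by Poisson variables with means $\Delta k$, $\varepsilon k$ and $s_0k$.

Condition on Step 3 and on $U$. By (3), Step 4 opens at most $(1+\tau)|W|/\Delta$ copies in expectation. Whether a copy opens depends only on coins within distance $T$ of it in the bounded-degree graph of active copies. So the variance of this count is $O_\varepsilon(|W|)$.

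By Chebyshev's inequality, at most $(1+s_0+O(\varepsilon))k$ centers are used before the repair, except with probability $O_\varepsilon(1/k)\le\varepsilon$. By Lemma 3.2, (4) and Markov's inequality, the repair adds more than $\sqrt\varepsilon k$ centers with probability $O(\sqrt\varepsilon)$. ∎

**Resiliency guarantee.** We now compare two runs.

**Lemma 3.8.** *After Step 4, the expected $\mu$-measure of the clients whose assignments differ is $O_\varepsilon(\sqrt\zeta)$.*

*Proof.* We may assume that $\zeta$ is small in terms of $\varepsilon$. Any fixed rounded quantity differs between the runs with probability at most $\xi/\varepsilon$. We discard the event that $\lceil\max_jB_j\rceil_*$ differs.

We have $\Pr[S_j\ne S'_j]\le\Delta\|x_j-x'_j\|_1$ and $\|\mu-\mu'\|_1=O(\xi)$. Call one of the $M$ draws *dirty* if its set, or a length $\ell$ within its set, differs between the runs. By Lemma 3.3, this has probability $O_\varepsilon(\zeta)$. Call a copy *touched* if it lies in the set of a dirty draw in either run.

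The *state* of a copy records its status (outside $W$, opened in Step 3, or active), its mass, and whether it is open. An untouched copy has the same status, neighbors and incident lengths in both runs. Its next state is a function of these data, the shared coins, and the current states of itself and its neighbors.

A copy whose states differ cannot be heavy in both runs, so it has at most $H\Delta$ untouched neighbors. By induction over the $T$ rounds, the number of copies whose final states differ is $O_\varepsilon(1)$ times the number of touched copies.

Call a copy *unsafe* if it is not heavy in both runs and, in addition, it is touched, or its final states differ, or those of a neighbor differ. The expected number of unsafe copies is $O_\varepsilon(\zeta)M$.

If $S_j=S'_j$ contains no unsafe copy, then $j$ has the same candidates in both runs. These lie in a set of size $O_\varepsilon(1)$ that does not depend on $U$. The lengths from $j$ to that set all agree, except with probability $O_\varepsilon(\xi)$.

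It remains to bound the measure of the clients for which $S_j=S'_j$ contains an unsafe copy. Condition on the Poisson process, and let $\nu_i=\mu\{j:i\in S_j=S'_j\}$, so that $\sum_i\nu_i\le\Delta$. Put $L=\zeta^{-1/2}\ge4H$.

Unsafe copies with $\nu_i\le L/M$ contribute $O_\varepsilon(\zeta L)$ in expectation. If $\nu_i>L/M$, then in each run the number of sampled sets containing $i$ is binomial with mean at least $L/2$. By Chebyshev's inequality, $i$ fails to be heavy with probability $O(1/L)$. Such copies contribute $O(\Delta/L)$. ∎

*Proof of Theorem 3.1.* The cost bound follows from (4) and Lemmas 3.2 and 3.7.

The augmentation treats $j$ differently in the two runs with probability at most $\beta\|x_j-x'_j\|_1$. Since $\mu_j\ge1/(4|J|)$, Lemmas 3.3 and 3.8 show that an expected $O_\varepsilon(\sqrt\zeta)$ fraction of the clients differ before the repair. In each run, the repair affects an expected $O(\varepsilon)$ fraction, and the budget is exceeded with probability $O(\sqrt\varepsilon)$. ∎

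## 4. Hardness for Resilient Clustering

**Theorem 4.1.** *Let $\beta\ge1$, and let $\alpha\ge1$ be smaller than the relevant entry below, where $\varepsilon_\beta>0$ depends only on $\beta$.*

| Setting | $k$-center | $k$-median | $k$-means |
|---|---|---|---|
| Metric, specified $F$ | | $1+2e^{-\beta}$ | $1+8e^{-\beta}$ |
| Metric, $J=F$ | $2$ | $1+e^{-\beta}$ | $1+3e^{-\beta}$ |
| Euclidean, specified $F$ | | $1+\varepsilon_\beta$ | $1+\varepsilon_\beta$ |

*Then there are $\eta,c>0$ such that, for infinitely many $n$, every $\gamma$-resilient $(\alpha,\beta)$-algorithm on $n$ points has $\gamma(n^{-c})\ge\eta$.*

### 4.1. Hardness Construction

Notation is local to this section and Appendix B. We use the following result.

**Theorem 4.2** (Dinur et al., 2022; Panteleev & Kalachev, 2022). *There is a constant $\kappa>0$ and, for infinitely many $N$, a binary linear code $\mathcal C$ of length $N$, dimension $K\ge4\kappa N$ and minimum distance at least $\kappa N$, with the following property. There is a list of $O(N)$ coordinate sets $Q$ of bounded size such that every word $u$ at relative distance $\delta$ from $\mathcal C$ has $u|_Q\notin\mathcal C|_Q$ for at least a $\kappa\delta$ fraction of them.*

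Prepend an arbitrary coordinate, called the *head*, to each set $Q$, and pad by repetition. This gives a list $\mathcal Q$ of $O(N^2)$ *queries*, each a tuple of a fixed length $q$. The head of a uniform query is uniform in $[N]$, and the testing property still holds. An *answer* to a query is the restriction of a codeword to it.

Given $\varepsilon>0$, we will choose constants $m,R,S,t$, in this order.

**Facilities.** A *block* is a tuple $\mathbf e=(e_1,\dots,e_t)\in\mathcal Q^t$. A facility is a block together with an answer to each of its queries. Let $k=|\mathcal Q|^t$. A *labeling* $L$ selects one facility $L(\mathbf e)$ over each block.

**Hints.** Draw a uniform block $\mathbf e$, a uniform $s\in\{0,\dots,S-1\}$, distinct uniform positions $i_1,\dots,i_s\in[t]$, and a uniform entry $v_r$ of each $e_{i_r}$. The *hint* is $b=((i_r,v_r))_{r\le s}$. The other positions are *free*. Given $b$, the queries at free positions are independent and uniform.

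For a facility over a block compatible with $b$, its *projection* is the string $y\in\{0,1\}^s$ in which $y_r$ is the bit that its $i_r$-th answer gives to $v_r$.

**Clients.** We use the partition gadget of Feige (1998). A random client consists of a hint $b$, blocks $\mathbf e^1,\dots,\mathbf e^m$ drawn independently given $b$, and a uniform map $\chi:\{0,1\}^s\to[m]$. A facility *covers* this client if, for some $l$, it lies over $\mathbf e^l$ and its projection $y$ has $\chi(y)=l$.

This distribution has support of size $N^{O(1)}$. Let $J$ be a multiset of size $N^{O(1)}$, with $|J|\ge N|F|$, whose empirical distribution is within total variation distance $1/N$ of it.

**Distances.** Fix a set $I$ of $K$ coordinates on which $\mathcal C$ takes every value. For $g\in\mathbb R^I$, the *clash* of bit $z$ at coordinate $v$ is $((-1)^zg_v)_+$ if $v\in I$, and zero otherwise. Let $\theta_g(f)$ be the largest clash among the $t$ head bits of facility $f$, truncated at $1$. Call $f$ *usable* if $\theta_g(f)<1$. Define
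$$d_g(j,f)=\begin{cases}1+2\theta_g(f)&\text{if $f$ covers $j$,}\\ 3&\text{otherwise.}\end{cases}$$
Distinct clients are at distance $2$, and so are distinct facilities. This is a metric, and $d_g,d_{g'}$ are $2\|g-g'\|_\infty$-close.

Some codeword has no positive clash. The $k$ facilities that answer according to it have $\theta_g=0$. For every hint they share one projection, so they cover every client. Hence the optimum serves every client at distance $1$.

### 4.2. Analysis

For a labeling $L$, let $p_L(b,y)$ be the probability, given $b$, that $L(\mathbf e)$ has projection $y$. Given codewords $c^L_{b,y,i}$, define
$$\mathrm{err}_L(b)=\mathbb E\Big[p_L(b,y)\cdot\mathbf 1\{\text{the $i$-th head bit of $L(\mathbf e)$ disagrees with }c^L_{b,y,i}\}\ \Big|\ b\Big].$$
Here $y$ is the projection of $L(\mathbf e)$ and $i$ is a uniform free position. The next lemma adapts the predictability argument of Feige & Kilian (2000). It is proved in Appendix B.

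**Lemma 4.3.** *Let $\nu>0$. If $S$ and then $t$ are large enough constants, every labeling $L$ admits codewords $c^L_{b,y,i}$ with $\mathbb E_b\,\mathrm{err}_L(b)\le\nu$.*

Let $O\subseteq F$ with $|O|\le\beta k$. A block is *crowded* for $O$ if more than $R$ facilities of $O$ lie over it. Fix labelings $L_1,\dots,L_R$, depending only on $O$, that together contain all facilities of $O$ over uncrowded blocks. Let $\mathcal L_b(O)$ be the list of all codewords $c^{L_r}_{b,y,i}$. Its size is at most the constant $R2^St$.

**Lemma 4.4.** *The constants, and $\delta>0$, can be chosen so that the following holds. Let $|O|,|O'|\le\beta k$. Suppose that $O^*\subseteq O\cap O'$ consists of facilities usable under $g$, and covers a random client with probability at least $1-e^{-\beta}+\varepsilon$. Then, with probability at least $\delta/2$ over $b$, some codeword in $\mathcal L_b(O)\cap\mathcal L_b(O')$ has at most $K/4$ coordinates of clash at least $1$.*

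*Proof.* Choose $m\ge2$ with $(1-1/m)^{m\beta}\ge e^{-\beta}-\varepsilon/4$, and let $R=\lceil8m\beta/\varepsilon\rceil$. A random client has a block that is crowded for $O$ or $O'$ with probability at most $2m\beta/R\le\varepsilon/4$.

Let $Y_l$ be empty if $\mathbf e^l$ is crowded for either set. Otherwise let it be the set of projections of the facilities of $O^*$ over $\mathbf e^l$. Then $|Y_l|\le R$ and $\mathbb E|Y_l|\le\beta$.

If no block is crowded and the $Y_l$ are disjoint, the client is uncovered with probability $(1-1/m)^{\sum_l|Y_l|}$ over $\chi$. By Jensen's inequality,
$$e^{-\beta}-\varepsilon\ \ge\ (1-1/m)^{m\beta}-\varepsilon/4-m^2\Pr[Y_1\cap Y_2\ne\emptyset].$$
Thus $\Pr[Y_1\cap Y_2\ne\emptyset]\ge\varepsilon/(2m^2)$. Given $b$, this probability is at most $R\max_y\Pr[y\in Y_1\mid b]$. Put $\delta=\varepsilon/(4m^2R)$. With probability at least $\delta$ over $b$, some $y$ has $\Pr[y\in Y_1\mid b]\ge\delta$.

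Fix such $b$ and $y$. There are labelings $L$ of $O$ and $L'$ of $O'$ for which the event
$$\mathcal T=\{L(\mathbf e)=L'(\mathbf e)\in O^*,\text{ with projection }y\}$$
has probability at least $\tau=\delta/R^2$ given $b$. In particular, $p_L(b,y)$ and $p_{L'}(b,y)$ are at least $\tau$.

For a free position $i$, let $Z_i$ be the set of coordinates at which $c^L_{b,y,i}$ differs from $c^{L'}_{b,y,i}$ or has clash at least $1$. If $|Z_i|<\kappa N$ for some $i$, the two codewords are equal. Since $\kappa N\le K/4$, this is the required codeword.

Otherwise, Hoeffding's inequality shows that the head of $e_i$ lies in $Z_i$ for at least a $\kappa/2$ fraction of the free positions, except with probability $e^{-\kappa^2(t-S)/2}$. This is at most $\tau/2$ for large $t$. On $\mathcal T$ the common facility is usable, so at each such position its head bit disagrees with one of the two codewords. Therefore
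$$\mathrm{err}_L(b)+\mathrm{err}_{L'}(b)\ge\kappa\tau^2/4.$$
Apply Lemma 4.3 with $\nu=\delta\kappa\tau^2/(16R)$. By Markov's inequality for the sum of the errors of all $2R$ labelings, this case has probability at most $\delta/2$ over $b$. ∎

Now let $g,g'\in\mathbb R^I$ be centered Gaussian vectors whose coordinate pairs $(g_v,g'_v)$ are independent, with variances $100$ and correlation $\rho=1-K^{-3/4}$. By a union bound, $\|g-g'\|_\infty\le K^{-1/3}$ with probability $1-o(1)$.

Run an algorithm that uses at most $\beta k$ centers on both instances. Call a client *well served* if the first run assigns it to a usable facility that covers it.

**Lemma 4.5.** *With probability $1-o(1)$, the fraction of clients that are well served and not reassigned is less than $1-e^{-\beta}+2\varepsilon$.*

*Proof.* Fix the seed, and let $O(g)$ be the set of facilities used on input $g$. Say that a codeword *fits* $g$ if it has at most $K/4$ coordinates of clash at least $2$. For a fixed codeword, each coordinate of $I$ has such a clash independently with probability greater than $0.41$. By Hoeffding's inequality, it fits $g$ with probability at most $e^{-K/20}$.

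For a hint $b$ and a codeword $c$, let $E_c=\{g:c\in\mathcal L_b(O(g))\text{ and $c$ fits $g$}\}$. Then
$$\Pr[E_c]\le e^{-K/20},\qquad\sum_c\Pr[E_c]\le R2^St.$$
Gaussian hypercontractivity (see O'Donnell, 2014) gives $\Pr[g,g'\in E]\le\Pr[E]^{2/(1+\rho)}$ for every measurable $E$. Since $2/(1+\rho)\ge1+K^{-3/4}/2$,
$$\sum_c\Pr[g,g'\in E_c]\le R2^St\,e^{-K^{1/4}/40}=o(1).\tag{5}$$

Suppose that the conclusion fails and $\|g-g'\|_\infty\le1$. The centers of the clients in question form a set $O^*$ as in Lemma 4.4. The codeword given by that lemma fits both $g$ and $g'$. So, with probability at least $\delta/2$ over $b$, both vectors lie in a common $E_c$. Averaging (5) over $b$ shows that this situation has probability $o(1)$. ∎

*Proof of Theorem 4.1.* In each setting we show that the expected reassigned fraction is at least a positive constant. This suffices: with probability $1-o(1)$ the two instances are $2K^{-1/3}$-close, and $n=K^{O(1)}$. Lemma 4.5 does not depend on how the distances are defined from $g$, so it applies in every setting.

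*Specified facilities.* A client that is not well served is at distance $3$ from its center. The expected fraction of such clients is therefore at most $(\alpha-1)/2$ for $k$-median and $(\alpha-1)/8$ for $k$-means. Write this bound as $e^{-\beta}-4\varepsilon$, with $\varepsilon>0$. By Lemma 4.5, the expected reassigned fraction is at least $2\varepsilon-o(1)$.

*All points as candidates.* Make every point both a client and a candidate, keeping the old names for the two types. Put facilities at mutual distance $1$ and clients at mutual distance $2$. Let $d_g(j,f)=1+\theta_g(f)$ if $f$ covers $j$, and $2$ otherwise. All nonzero distances lie in $[1,2]$, so this is a metric, and its optimal radius is $1$. Facilities and centers form an $o(1)$ fraction of the points. Every other point pays distance at least $1$, and pays $2$ unless it is well served.

For $k$-median and $k$-means, the previous argument applies with the bounds $\alpha-1+o(1)$ and $(\alpha-1)/3+o(1)$. For $k$-center, the radius is below $2$ with probability at least $2-\alpha$, and then a $1-o(1)$ fraction is well served. With $\varepsilon=e^{-\beta}/4$, the expected reassigned fraction is at least $(2-\alpha)e^{-\beta}/2-o(1)$.

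*Euclidean space.* Take $\varepsilon=e^{-\beta}/8$. Each client is covered by at most $\phi=m2^{qt}$ facilities. Using orthonormal vectors $\mathbf u_f,\mathbf v_f,\mathbf w_j$, place $f$ and $j$ at
$$(1-\theta_g(f))\mathbf u_f+a_f\mathbf v_f\qquad\text{and}\qquad \phi^{-1}\sum_{f\text{ covers }j}\mathbf u_f+a_j\mathbf w_j,$$
where $a_f,a_j$ make these unit vectors. Their squared distance is $2-2(1-\theta_g(f))/\phi$ if $f$ covers $j$, and $2$ otherwise. No other distance depends on $g$. For small enough $\varepsilon_\beta$, the expected fraction that is not well served is at most $e^{-\beta}/2$. Lemma 4.5 finishes the proof as before. ∎

## A. Missing Proofs of Section 3

*Proof of Lemma 3.2.* An optimal cluster $Q$ with center $i$ satisfies $|Q|m_i\le\lambda+\sum_{j\in Q}d(i,j)$. Summing over clusters gives $w(J)\le\mathrm{OPT}+k\lambda+2\,\mathrm{OPT}=4\,\mathrm{OPT}$.

A *witness* of $j$ is a facility attaining the minimum in the definition of $w_j$. The definition of $m_i$ and the triangle inequality give $m_i\le m_h+d(i,h)$ for all facilities $i,h$. Taking $h$ to be a witness of a client $p$ yields $m_i-d(i,p)\le2w_p$. So the ball $N_i=\{p\in J:d(i,p)\le m_i\}$ has $w(N_i)\ge\lambda/2$.

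Let $X$ be the set of clients that are charged their full cap. Then $w(X)\le\varepsilon C$, and hence $|X|\le\varepsilon|J|C/\mathrm{OPT}$. While some client $j$ is farther than $B_j+3w_j$ from all centers, take such a client of least weight and open its witness $i$.

Every $p\in N_i$ has $w_p\le w_j$ and $d(p,j)\le2w_j$. It is therefore farther than $B_p$ from all original centers, so $N_i\subseteq X$. The chosen weights are nondecreasing. If $N_i$ met the ball of an earlier witness, that witness would be within $3w_j$ of $j$, which is impossible. The balls are thus disjoint, and at most $2w(X)/\lambda$ centers are added.

Finally, assign each client of $X$ to its nearest center. The cost is at most $C+3w(X)$. ∎

*Proof of Lemma 3.3.* An optimal clustering is feasible, with objective at most $(1+4\varepsilon)\mathrm{OPT}$. For $s\in[0,1]$ we have $s\le e^{2\varepsilon}s^{1+\theta}+n^{-2}$. The first claim follows, since $c_{ji}\le2w_j/\varepsilon$ and $n\ge k_0\ge\varepsilon^{-2}$.

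The feasible region does not depend on $d$. Let $\Gamma=\sum c\,|x-x'|$, with indices omitted. Adding the first-order optimality conditions of $x$ and $x'$ gives
$$\sum c\,(x^\theta-x'^{\,\theta})(x-x')\le\sum(c'-c)\,x'^{\,\theta}(x-x')\le2\xi\Gamma.$$
Let $\hat x=\max\{x,x'\}$, and ignore entries where it is zero. By the mean value theorem and Cauchy–Schwarz, the left side is at least
$$\theta\sum c\,\hat x^{\theta-1}(x-x')^2\ \ge\ \theta\,\Gamma^2\Big/\sum c\,\hat x^{1-\theta}.$$
By concavity, $\sum_i\hat x_{ji}^{1-\theta}\le2n^\theta=2e^\varepsilon$ for each $j$. Hence $\Gamma=O_\varepsilon(\zeta)\,w(J)$. The second claim follows from $c_{ji}\ge\varepsilon w_j$. ∎

For Lemma 3.5 we use the following inequality.

**Theorem A.1** (OpenAI, 2026, Theorem 4.1, as stated and reproved in Hajiaghayi et al., 2026, Theorem 3.4). *Let $v\in[0,1]$, $y\in(0,1]$, $P=P(v)$ and $\mu_0=A(v)-1-2vP$. Let $i,t$ be independent samples from a distribution on a finite set. Let $D_i,R_i\ge0$ with $\mathbb ED_i=1$, and let $q_{ti},s_i\in[0,1]$. Suppose that $R_i(1-Pq_{ti})\le D_i+D_t$ whenever $q_{ti}<1$. Put $\rho_i=\mathbb E_tq_{ti}$, $C_i=1-Ps_i$, and*
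$$\begin{aligned}\mathcal E={}&\mathbb E_i\big[C_i(1-\rho_i)R_i+\rho_i\big(\mu_0D_i+(2-s_i)Py(D_i+1)\big)-C_i(D_i+1)\big]\\&-\mathbb E_{i,t}\big[(1-q_{ti})\big(D_t-(1+\mu_0+2Py)D_i\big)_+\big].\end{aligned}$$
*Then $\mathcal E\le2P(y-v)^2/y$.*

*Proof of Lemma 3.5.* We repeat the computation of Hajiaghayi et al. (2026, Lemma 3.3) to confirm that it needs only (a)–(c). The case $y=0$ is trivial, so assume $y,V>0$. Write
$$a=a(v,y)=1+\mu_0+2Py,\qquad G_h=\sum_iu_iq_{hi},\qquad U_h=\sum_iu_id_iq_{hi},$$
and let $\Phi=\Phi_v(u,b)$. Keeping all entries gives
$$\Phi^h-\Phi\le G_hb_h-aU_h-2PG_hV+2PG_hU_h.\tag{6}$$
For $h\in S$, keeping only the entries with $ad_i<d_h$ and using (a) gives
$$\Phi^h\le d_h-\sum_iu_i(1-q_{hi})(d_h-ad_i)_+.\tag{7}$$
We apply (7) with weight $u_h$ and (6) with weight $\omega_h=z_h-u_h$, where $u_h=0$ outside $S$.

Use the distribution $u/y$ on $S$, with $D_i=yd_i/V$ and $R_i=yr_i/V$. By (c), the hypothesis of Theorem A.1 holds. We have $\sum_h\omega_hq_{hi}=1-y\rho_i$. Choose $s_i\in[0,1]$ with $\sum_h\omega_hq_{hi}^2=s_i(1-y\rho_i)$. By (b),
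$$\sum_h\omega_hq_{hi}b_h\le(1-y\rho_i)\min\{b,\,d_i+C_ir_i\}\le(1-y)b+y(1-\rho_i)(d_i+C_ir_i).$$
Also $2G_hU_h\le\sum_iu_iq_{hi}^2(V+yd_i)$, because $2q_{hi}q_{ht}\le q_{hi}^2+q_{ht}^2$.

On summing, the terms containing $b$ cancel, and $\sum_hz_h(\Phi^h-\Phi)$ is at most
$$\begin{aligned}&\big(1+y-(1+y)a-2Py\big)V-yV\,\mathbb E_{i,t}\big[(1-q_{ti})(D_t-aD_i)_+\big]\\&\quad+yV\,\mathbb E_i\big[C_i(1-\rho_i)R_i+\rho_i((a-1)D_i+2Py)+Ps_i(1-y\rho_i)(D_i+1)\big].\end{aligned}$$
Since $Ps_i=1-C_i$ and $\mathbb E(D_i+1)=2$, this equals $\big(1+3y-(1+y)a-2Py\big)V+yV\mathcal E$.

The identity $(1+v)A+vA'=1+3v$ and its derivative give
$$1+3y-(1+y)a-2Py=vA''(v)(y-v)-2P(y-v)^2.$$
Theorem A.1 completes the proof. ∎

## B. Missing Proofs of Section 4

*Proof of Lemma 4.3.* Write $p=p_L$. Fix a hint $b$ of length $s$. Let $y$ be the projection of $L(\mathbf e)$, and let $i$ be a uniform free position.

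The free queries are independent, so their mutual informations with $y$ sum to at most $S\ln2$. By Pinsker's inequality, the joint law of $y$ and $(i,e_i)$ is within total variation distance $\omega=\sqrt{S/(t-S)}$ of the product of its two marginals.

Let $v$ be a uniform entry of $e_i$, and let $z$ be the bit that the $i$-th answer of $L(\mathbf e)$ gives to $v$. Define a word $u_{b,y,i}$ by letting its bit at $v$ be the more likely value of $z$ given $(b,y,i,v)$. Bits at coordinates of probability zero are arbitrary. Let $\psi\le1/2$ be the conditional probability of the other value.

For $0\le s\le S$, let $\Pi_s=\mathbb E\,p(b,y)$, taken over hints of length $s$. Appending $(i,v)$ to $b$ gives a random hint of length $s+1$. Its projection $(y,z)$ has conditional probability $\Pr[y\mid b,i,v]\cdot\Pr[z\mid b,y,i,v]$. The second factor has conditional mean $\psi^2+(1-\psi)^2\le1-\psi$. Thus
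$$\Pi_{s+1}\le\mathbb E\big[\Pr[y\mid b,i,v]\,(1-\psi)\big]\le\Pi_s-\mathbb E[p(b,y)\psi]+2\omega.$$
Since $0\le\Pi_s\le1$, averaging over $s<S$ gives $\mathbb E[p(b,y)\psi]\le1/S+2\omega$.

Now condition on $(b,y,i)$. Let $\bar\psi$ be the conditional mean of $\psi$. Let $\bar\omega$ be the total variation distance between the conditional law of $e_i$ and the uniform law, so that $\mathbb E\bar\omega\le\omega$.

The $i$-th answer differs from the restriction of $u_{b,y,i}$ with probability at most $q\bar\psi$. Every answer is the restriction of a codeword, so $u_{b,y,i}$ fails a uniform query with probability at most $q\bar\psi+\bar\omega$. By Theorem 4.2, it is within relative distance $(q\bar\psi+\bar\omega)/\kappa$ of a codeword, which we take as $c^L_{b,y,i}$.

Uniform queries have uniform heads. The $i$-th head bit therefore disagrees with $c^L_{b,y,i}$ with probability at most $(1+1/\kappa)(q\bar\psi+\bar\omega)$. Multiplying by $p(b,y)\le1$ and averaging gives
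$$\mathbb E_b\,\mathrm{err}_L(b)\le(1+1/\kappa)\big(q/S+(2q+1)\omega\big).$$
This is at most $\nu$ when $S$ and then $t$ are large. ∎

## C. Resilient $k$-center Clustering

**Theorem C.1.** *For $0<\varepsilon\le1$, there is a $k$-center algorithm that always uses at most $k$ centers, always has radius at most $2e^\varepsilon\,\mathrm{OPT}$, and is $\gamma$-resilient for*
$$\gamma(\xi)=O\big(\varepsilon^{-1}\xi\log(1/\xi)\log^2n\big).$$

The algorithm runs Pivot (Ailon et al., 2008) on a smoothed version of the threshold graph of Hochbaum & Shmoys (1986). Censor-Hillel et al. (2016) showed that random greedy selection is stable under a single edge change. Here all edge probabilities change, and we must also control the assignments.

*Proof.* If $\mathrm{OPT}=0$, assign each point to the first point at distance zero from it. Otherwise, let $\psi(p,q)$ be $\varepsilon^{-1}\ln\big(d(p,q)/(2\,\mathrm{OPT})\big)$, truncated to $[0,1]$, and set
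$$K(p,q)=\frac{(n+1)^{1-\psi(p,q)}-1}{n}.$$
Join $p$ and $q$ if a shared uniform variable $U_{pq}\in(0,1)$ is at most $K(p,q)$. Give each point a shared exponential clock of rate one. All points start alive. When the clock of a live point rings, that point becomes a center. It and its live neighbors are assigned to it and die.

Centers are pairwise farther apart than $2\,\mathrm{OPT}$, so there are at most $k$ of them. No edge is longer than $2e^\varepsilon\,\mathrm{OPT}$.

For resilience, let $\delta=2\xi\ln(n+1)/\varepsilon$. We may assume that $\delta\le1$. The quantity $K+1/n$ changes by a factor of at most $e^\delta$, so $|K-K'|\le2\delta(K+1/n)$.

Let $A_s,A'_s$ be the live sets at time $s$, and let $D_s=A_s\triangle A'_s$. Reveal $U_{pq}$ when the first of the two clocks rings. A point whose clock has rung is dead in both runs, so all pairs inside $A_s\cup A'_s$ are unrevealed.

In the first run, a live point $p$ dies at rate $h_s(p)=\sum_{q\in A_s}K(p,q)\in[1,n]$. Put $h_s(p)=0$ once $p$ is dead. The total hazard $H_p=\int_0^\infty h_s(p)\,ds$ is exponential with mean one. The same holds in the second run.

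Points enter $D_s$ from $A_s\cap A'_s$ in two ways.

- A point alive in both runs rings, and an edge differs. The total rate is $\sum_{p,q\in A_s\cap A'_s}|K-K'|(p,q)\le4\delta\sum_ph_s(p)$.
- A point $q\in D_s$ rings. By symmetry of $K$ and $K'$, this brings points into $D_s$ at rate at most $h_s(q)+h'_s(q)$. That is exactly the rate at which $q$ itself leaves $D_s$.

The second contribution is cancelled by departures. Hence $\mathbb E|D_s|\le4\delta\sum_p\mathbb EH_p=4\delta n$ for every $s$.

A point that never enters $D_s$ gets the same center in both runs. A point that enters also leaves exactly once. The expected number of reassigned points is therefore at most
$$\mathbb E\int_0^\infty\sum_{p\in D_s}\big(h_s(p)+h'_s(p)\big)\,ds.$$

Let $L=\ln(1/\xi)$, and consider the terms from the first run. Points with $H_p>L$ contribute at most $\sum_p\mathbb E[H_p\mathbf 1\{H_p>L\}]=n(L+1)\xi$.

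If $H_p\le L$, then $p$ is dead by time $L$. Moreover $h_s(p)\le\min\{n,L/s\}$, because $h_s(p)$ is nonincreasing in $s$. These points contribute at most
$$\int_0^L\mathbb E|D_s|\,\min\{n,L/s\}\,ds\le4\delta nL(1+\ln n).$$
The terms from the second run obey the same bounds. Dividing by $n$ proves the theorem. ∎
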